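# Fixed-Time ISS from Trajectory Estimates: A Converse Lyapunov Theorem and an Exact Small-Gain Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-to-state stability (ISS) is equivalent to the existence of an ISS Lyapunov function, and it is preserved by small-gain interconnections. We show that both statements fail for fixed-time ISS (FxT-ISS), and we identify the missing condition in each, for systems with continuous right-hand side. First, a FxT-ISS Lyapunov function that is locally Lipschitz away from the origin exists if and only if the convexified system satisfies a FxT-ISS estimate whose transient term is bounded, at every positive time, uniformly in the initial state. Second, we consider finite networks with prescribed, realizable max-form estimates, in which every node lies on a cycle. All such networks are FxT-ISS if the cyclic small-gain condition holds and one explicit series per node converges. These conditions are also necessary when the transient bounds satisfy $\beta_i(r,0)>r$. The series then determine the worst-case settling time up to factors that depend only on the number of nodes. If the estimates hold for the convexified subsystems, the same conditions produce subsystem Lyapunov functions whose gains satisfy the small-gain condition. We apply the criterion to feedback optimization and potential games with time-invariant, strongly convex steady-state objectives.

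## I. INTRODUCTION

### A. Motivation

A finite-time stable system reaches its equilibrium exactly [3], and a fixed-time stable one does so before a deadline common to all initial states [4], [5]. Fixed-time input-to-state stability (FxT-ISS) [6] is the robust form of this property, and the natural candidate for building large fixed-time systems from small ones.

For ordinary ISS, such modular reasoning rests on two theorems. Every ISS system has an ISS Lyapunov function [7], and a loop of ISS systems with loop gain below the identity is ISS [8]. Tang, Krstić and Poveda [1] recently proved a fixed-time small-gain theorem that starts from Lyapunov functions for the subsystems. Their hypothesis raises two questions. Which FxT-ISS systems have such functions, and with what gains? If only the FxT-ISS estimates of the subsystems are known, exactly when do they force the interconnection to be FxT-ISS? This paper answers both questions using a single series.

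### B. Literature Review

The ISS small-gain theorem has a Lyapunov form [9] and network versions [10]; see the survey [11]. Grüne [12] showed that an ISS estimate can be turned into a Lyapunov function with an arbitrarily small loss of gain. In the asymptotic theory, trajectory data and Lyapunov data are therefore essentially interchangeable.

For exact convergence, the two approaches have developed separately. Trajectory-based sufficient conditions are due to Hong, Jiang and Feng [13] for finite-time ISS and to Zimenko, Efimov, Polyakov and Ping [14] for FxT-ISS. The latter supplement the gain condition with requirements on the settling-time function and its inverse. Lyapunov-based sufficient conditions appear in [15] for finite time and in [1], [2] for fixed time. Efimov and Polyakov [16] give conditions under which a FxT-ISS system has a Lyapunov function, and theirs is the closest work to our Section III. Our account of [13], [14] and [16] relies on [1], [11] and the abstract of [16].

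In discrete time, Rubaiyat and Poveda [17] prove fixed-time small-gain theorems. They also observe that their one-step Lyapunov functions force the update map to be bounded. This is a discrete counterpart of the easy direction of our Theorem 2.

### C. Contributions

To a transient bound $\beta$ and a gain $\lambda<\mathrm{id}$ we attach a series $S(\beta,\lambda)$. It adds up the times that $\beta$ allows for passing between consecutive levels $\lambda^k(1)$, $k\in\mathbb Z$. Vector fields are only assumed continuous, and Lyapunov functions are locally Lipschitz away from the origin.

1. **A converse Lyapunov theorem.** Suppose a FxT-ISS estimate holds for the convexified dynamics and $S(\beta,\mu)<\infty$. Theorem 1 constructs a Lyapunov function with $\dot V\le -c(V^p+V^q)$, for any $p\in(0,1)$ and $q>1$, whose gain is the original gain composed with $\mu^{-1}$. Theorem 2 deduces a necessary and sufficient condition for a FxT-ISS Lyapunov function to exist. A planar example shows that FxT-ISS alone is not enough.

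2. **An exact small-gain criterion.** Fix realizable max-form estimates on a finite graph whose nodes all lie on cycles, with $\beta_i(r,0)>r$ for $r>0$. Let $\lambda_i$ be the largest loop gain at node $i$. Theorem 3 shows that all networks obeying these estimates are FxT-ISS if and only if $\lambda_i<\mathrm{id}$ and $S(\beta_i,\lambda_i)<\infty$ for every $i$. This holds exactly when all networks whose convexified subsystems obey the estimates have a Lyapunov small-gain certificate. The series condition cannot be dropped: we give a loop of two scalar systems, each FxT-ISS with every positive linear gain, that is not even finite-time stable.

3. **Equilibrium seeking without a plant Lyapunov function.** For time-invariant costs, the curvature conditions of [1] remain sufficient for every plant that has a linear gain and a transient bound passing an integral test (Corollary 1).

### D. Additional Contributions with Respect to [1]

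Theorem 1 of [1] is a sufficient condition for two subsystems. It assumes that Lyapunov functions are given, with gains dominated by sums of powers or their inverses. Here the number of subsystems and the $\mathcal K_\infty$ gains are arbitrary, the Lyapunov functions are constructed, and the criterion is exact for the prescribed estimates. Unlike [1], we do not require Lyapunov functions to be Lipschitz at the origin. Remark 2 explains why a general converse cannot require this.

Section II contains the preliminaries, Section III the converse theorems, and Section IV the small-gain theorem. Section V treats the applications and Section VI concludes. Four technical lemmas are proved in the Appendix.

## II. PRELIMINARIES

### A. Notation

The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones, $a_+=\max\{a,0\}$, and $\mathrm{co}$ denotes the convex hull. We set
$$DV(x;v)=\limsup_{t\to0^+}\frac{V(x+tv)-V(x)}{t}.$$

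Let $\mathcal D$ be the set of $\lambda\in\mathcal K_\infty$ with $\lambda(s)<s$ for all $s>0$. Powers of gains denote iterates. For $\lambda\in\mathcal D$, the intervals $[\lambda^{k+1}(1),\lambda^k(1)]$, $k\in\mathbb Z$, cover $(0,\infty)$. We call them the *cells* of $\lambda$.

Every $\lambda\in\mathcal D$ has iterative roots in $\mathcal D$. Map $[\lambda(1),1]$ increasingly and affinely onto $[-1,0]$. Extend this map to a homeomorphism $A:(0,\infty)\to\mathbb R$ by the rule $A\circ\lambda=A-1$, and put $\lambda^{1/m}=A^{-1}\circ(A-1/m)$.

The class $\mathcal K^{\rm FxT}_\infty$ consists of the functions $\Psi(s)=c_1s^p+c_2s^q$ with $c_1,c_2>0$ and $0<p<1<q$. To such a $\Psi$ we associate $\Phi(v)=\int_0^v ds/\Psi(s)$, which satisfies $\Phi(\infty)<\infty$.

A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{KL}_{\rm FxT}$ if:

- $\beta(r,t)$ is nondecreasing in $r$ and nonincreasing in $t$, and $\beta(\cdot,0)\in\mathcal K$;
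- $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is bounded, continuous and nondecreasing, with $T(0)=0$.

Monotonicity in $r$ costs nothing, since one can pass to running maxima. We write $\bar\beta(t)=\sup_r\beta(r,t)\in[0,\infty]$.

### B. Auxiliary Lemmas

For $\beta\in\mathcal{KL}_{\rm FxT}$ and $r,s\ge0$, let
$$\theta(r,s)=\min\{t\ge0:\beta(r,t)\le s\}.$$
Restarting an estimate at intermediate levels may improve it. For $r>s>0$ we therefore define the *passage time*
$$\tau(r,s)=\inf\Big\{\sum_{l=1}^{L}\theta(v_{l-1},v_l):\ L\ge1,\ r=v_0>v_1>\dots>v_L=s\Big\}.$$
The sequences $(v_l)$ are called *chains*. For $\lambda\in\mathcal D$, set
$$S(\beta,\lambda)=\sum_{k\in\mathbb Z}\tau\big(\lambda^k(1),\lambda^{k+1}(1)\big).\tag{1}$$

**Lemma 1.** The function $\theta$ is lower semicontinuous, nondecreasing in $r$ and nonincreasing in $s$. If the interior of each cell of $\lambda$ meets at most $M$ of the nondegenerate intervals $[s_l,r_l]\subset(0,\infty)$, then $\sum_l\tau(r_l,s_l)\le M\,S(\beta,\lambda)$.

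*Proof.* The first statement holds because $\theta(r,s)\le t$ is equivalent to $\beta(r,t)\le s$.

Concatenating chains shows that $\tau$ is subadditive over adjacent intervals. Clipping a chain to a subinterval and deleting its degenerate links does not increase its cost, so $\tau$ is monotone under inclusion of intervals. Hence $\tau(r_l,s_l)$ is at most the sum of $\tau$ over the cells whose interiors meet $[s_l,r_l]$. Now sum over $l$. ∎

**Lemma 2.** Suppose $\lambda\in\mathcal D$ satisfies $\lambda(s)\le as$ for some $a\in(0,1)$, and
$$\int_0^1\frac{T(r)}{r}\,dr<\infty,\qquad\int_0^\infty\big(\ln\bar\beta(t)\big)_+dt<\infty.\tag{2}$$
Then $S(\beta,\lambda)<\infty$.

*Proof.* Let $r_k=\lambda^k(1)$ and $k\ge1$. We have $\tau(r_k,r_{k+1})\le T(a^k)$, which is summable by the first integral. Also, $\tau(r_{-k-1},r_{-k})$ is at most the measure of $\{t:\bar\beta(t)>a^{-k}\}$. These measures add up to at most the second integral divided by $\ln(1/a)$. ∎

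In particular, (2) holds if $T$ is Hölder at $0$ and $\bar\beta(t)$ is bounded by a constant times a power of $1/t$.

### C. Fixed-Time Input-to-State Stability

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{3}$$
with $f$ continuous and $f(0,0)=0$. Solutions are absolutely continuous and need not be unique.

A *gauge* is a continuous, positive definite, radially unbounded function $\omega$ on $\mathbb R^m$. The basic example is $\omega(u)=\varrho(|u|)$ with gain $\varrho\in\mathcal K_\infty$. Put $U_s=\{u:\omega(u)\le s\}$. An *$s$-solution* solves (3) for a measurable input with values in $U_s$. A *relaxed $s$-solution* solves $\dot x\in\mathrm{co}\,f(x,U_s)$.

**Definition 1.** Let $\beta\in\mathcal{KL}_{\rm FxT}$ and let $\omega$ be a gauge. System (3) *has the bound* $(\beta,\omega)$ if, for every $s\ge0$, every $s$-solution satisfies
$$|x(t)|\le\max\{\beta(|x(0)|,t),\,s\}\tag{4}$$
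on its domain. It has the *relaxed bound* $(\beta,\omega)$ if the same holds for all relaxed $s$-solutions. It is *FxT-ISS* if it has some bound. Without inputs, this property is called *fixed-time stability (FxTS)*.

This is the max form of the definition in [1], [6]. It forces maximal solutions with bounded inputs to be complete, and it forces $\beta(r,0)\ge r$.

We will often verify (4) as follows. Suppose that $s$-solutions with $|x(0)|=r$ satisfy $|x(t)|\le\max\{\sigma(r),s\}$ for all $t$, and $|x(t)|\le s$ for $t\ge T(r)$. Here $\sigma\in\mathcal K_\infty$, and $T$ is as in Section II-A and positive for $r>0$. Then (4) holds with
$$\beta(r,t)=\sigma(r)\min\{1,(2-t/T(r))_+\},\qquad\beta(0,t)=0.\tag{5}$$

**Remark 1.** A bound is automatically a relaxed bound in two standard cases [19].

- The sets $f(x,U_s)$ are convex. Then Filippov's selection lemma applies. For convex $U_s$, this covers all scalar systems and all input-affine systems.
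- The map $f$ is locally Lipschitz in $x$ on $\mathbb R^n\setminus\{0\}$, uniformly for bounded $u$. By the Filippov–Ważewski theorem, a relaxed solution that avoids $0$ on a compact interval is a uniform limit of ordinary solutions there. If $x(t)\ne0$ but $x$ vanishes earlier, apply this just after its last zero and pass to the limit to get $|x(t)|\le s$. □

**Definition 2.** A continuous function $V:\mathbb R^n\to\mathbb R_{\ge0}$ is a *candidate* if it is locally Lipschitz on $\mathbb R^n\setminus\{0\}$ and $\underline\alpha(|x|)\le V(x)\le\overline\alpha(|x|)$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$. A candidate is a *FxT-ISS Lyapunov function* if, for some $\chi\in\mathcal K_\infty$ and $\Psi\in\mathcal K_\infty^{\rm FxT}$,
$$V(x)\ge\chi(|u|)\implies DV(x;f(x,u))\le-\Psi(V(x)).$$

**Remark 2.** If $V$ were also Lipschitz at $0$, the unforced settling time would be at most $\Phi(V(x))=O(|x|^{1-p})$. The FxTS system $\dot x=-x\ln^2(e+1/|x|)-x^3$ has settling time of order $1/\ln(1/|x|)$ near $0$, so it has no such function. □

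**Lemma 3.** Let (3) have the (relaxed) bound $(\beta,\omega)$, and let $r>s>0$. Every (relaxed) $s$-solution with $|x(0)|\le r$ satisfies $|x(t)|\le s$ for $t\ge\tau(r,s)$. In particular, $\tau(r,s)>0$.

*Proof.* For $t>\tau(r,s)$, take a chain of cost at most $t$ and apply (4) once per link. For $t=\tau(r,s)$, use continuity, extending the solution with zero input if necessary. ∎

**Lemma 4.** Let $V$ be a candidate, $\Psi\in\mathcal K_\infty^{\rm FxT}$, $U$ compact and $b\ge0$. Suppose $DV(x;f(x,u))\le-\Psi(V(x))$ whenever $V(x)>b$ and $u\in U$. Then all solutions of $\dot x\in\mathrm{co}\,f(x,U)$ satisfy
$$\Phi(V(x(t)))\le\max\{\Phi(V(x(0)))-t,\ \Phi(b)\}.$$

*Proof.* On the open set $\{V>b\}$, we have $\nabla V(x)^\top f(x,u)\le-\Psi(V(x))$ wherever $V$ is differentiable. The Clarke gradient is the convex hull of limits of gradients [20, Thm. 2.5.1]. By continuity, the inequality therefore holds for every Clarke gradient and every velocity in $\mathrm{co}\,f(x,U)$. Thus $\frac{d}{dt}\Phi(V(x(t)))\le-1$ almost everywhere while $V(x(t))>b$, which gives the estimate. ∎

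## III. A CONVERSE LYAPUNOV THEOREM FOR FXT-ISS

### A. Main Result

In the following theorem, $\mu$ specifies how much gain may be lost.

**Theorem 1 (Converse Theorem with Prescribed Gain Loss).** Let (3) have the relaxed bound $(\beta,\omega)$, and let $\mu\in\mathcal D$ satisfy $S(\beta,\mu)<\infty$. For any $0<p<1<q$, there are $\alpha\in\mathcal K_\infty$, a function $\Psi(s)=c(s^p+s^q)$ with $c>0$ and $\Phi(\infty)\le5S(\beta,\mu)$, and a candidate $V$ such that
$$\alpha(|x|)\le V(x)\le\alpha\circ\mu^{-1}(\beta(|x|,0)),\tag{6}$$
$$V(x)\ge\alpha\circ\mu^{-1}(\omega(u))\implies DV(x;f(x,u))\le-\Psi(V(x)).\tag{7}$$

By Lemma 4, $V$ certifies a bound with gauge $\mu^{-1}\circ\omega$. Under (2), this gauge can be taken to be $(1+\varepsilon)\omega$ for any $\varepsilon>0$.

*Proof.* Let $\kappa=(\mu^{1/4})^{-1}$ and $\sigma=\beta(\cdot,0)\ge\mathrm{id}$. For $k\in\mathbb Z$, put
$$h_k=\kappa^k(1),\qquad b_k=\sigma^{-1}(h_{k-1}),\qquad t_k=\tau(h_{k+1},h_{k-1})>0,\qquad z_k=\sum_{j<k}t_j.$$
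The interior of a cell of $\mu$ meets five of the intervals $[h_{k-1},h_{k+1}]$. By Lemma 1, $Z:=\sum_kt_k\le5S(\beta,\mu)$. Choose an increasing homeomorphism $\ell:[0,\infty)\to[0,Z)$ with $\ell(h_k)=z_{k-1}$.

*Step 1: Robustness at each level.* We claim that for each $k$ there is $\varepsilon_k>0$ with the following property. Let $x$ be absolutely continuous on $[0,t']$, with $t'\le t_k$ and $|x|\le h_{k+1}$. Let $u$ be measurable with $\omega(u)\le h_{k-1}$, and suppose $\int_0^{t'}|\dot x-f(x,u)|\le\varepsilon_k$. Then
$$\big(t'=t_k\ \text{ or }\ |x(0)|\le b_k\big)\implies|x(t')|\le h_k.\tag{8}$$

Otherwise there are counterexamples $(x_l,u_l,t'_l)$ whose error integrals tend to $0$. We may assume that they all satisfy the same alternative in (8). The functions
$$y_l(t)=x_l(0)+\int_0^{\min\{t,t'_l\}}f(x_l,u_l)$$
are uniformly bounded and uniformly Lipschitz on $[0,t_k]$, and $\max_{[0,t'_l]}|y_l-x_l|\to0$. Along a subsequence, $t'_l\to t'$, $y_l\to y$ uniformly, and $\dot y_l\to\dot y$ weakly in $L^2$.

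By Mazur's lemma and the continuity of $f$, the limit $y$ is a relaxed $h_{k-1}$-solution on $[0,t']$. It satisfies $|y(t')|\ge h_k$. But Lemma 3 in the first alternative, and (4) in the second, give $|y(t')|\le h_{k-1}$. This contradiction proves the claim.

Each compact subset of $(0,\infty)$ meets only finitely many intervals $[b_k,h_{k+1}]$. Hence there is a continuous $\delta:(0,\infty)\to(0,\infty)$ with $\delta\le\varepsilon_k/z_{k+1}$ on $[b_k,h_{k+1}]$ for every $k$. Set $\delta(0)=0$.

*Step 2: Paths with a clock.* A *path* is a triple $(x,z,u)$ on an interval $[0,t_f]$, $t_f\ge0$, where $x$ and $z$ are absolutely continuous, $0<z<Z$, and $u$ is measurable. We require $z(0)\ge\ell\circ\kappa^3\circ\sigma(|x(0)|)$ and, almost everywhere,
$$z\ge\ell\circ\kappa^3(\omega(u)),\qquad\dot z\ge-1,\qquad|\dot x-f(x,u)|\le\delta(|x|)(1+\dot z).\tag{9}$$
Thus the clock $z$ may run down at unit speed along true solutions, while deviations from the dynamics cost clock time.

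We claim that every path satisfies, for all $k$ and $t$,
$$z(t)\le z_k\implies|x(t)|\le h_k.\tag{10}$$
For a fixed path, (10) holds for large $k$ because $x$ is bounded. Assume that it holds for $k+1$, and let $z(t)\le z_k$. We may suppose $|x(t)|>b_k$.

Put $t_*=\max\{0,t-t_k\}$. Since $\dot z\ge-1$, on $[t_*,t]$ we have
$$z\le z_k+t_k=z_{k+1}=\ell(h_{k+2}).$$
On this interval, the induction hypothesis gives $|x|\le h_{k+1}$, and (9) gives $\omega(u)\le h_{k-1}$. If $t_*=0$, the condition on $z(0)$ also gives $|x(0)|\le b_k$.

Let $t^\circ$ be the smallest time in $[t_*,t]$ such that $|x|\ge b_k$ on $[t^\circ,t]$. Then either $|x(t^\circ)|\le b_k$ or $t-t^\circ=t_k$. Moreover,
$$\int_{t^\circ}^t|\dot x-f(x,u)|\le\frac{\varepsilon_k}{z_{k+1}}\big(t-t^\circ+z(t)-z(t^\circ)\big)\le\varepsilon_k.$$
So (8) yields $|x(t)|\le h_k$. Downward induction proves (10).

*Step 3: The least clock value.* Define
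$$\Theta(\xi)=\inf\{z(t_f):(x,z,u)\text{ is a path with }x(t_f)=\xi\}.$$
If $z(t_f)\in(z_{k-1},z_k]$, then (10) gives $\ell(|\xi|)\le z_{k-1}<z(t_f)$. Paths with $t_f=0$ supply an upper bound. Therefore
$$\ell(|\xi|)\le\Theta(\xi)\le\ell\circ\kappa^3\circ\sigma(|\xi|)<Z.\tag{11}$$
In particular, $\Theta$ is continuous at $0$.

Let $B$ be a closed ball not containing $0$, and let $\Lambda=\max_{x\in B}(1+|f(x,0)|)/\delta(|x|)$. Take $\xi,\xi'\in B$ and a path ending at $\xi$. Continue it along the segment to $\xi'$ at unit speed, with $u=0$ and $\dot z=\Lambda$. If the clock stays below $Z$, the result is a path, so
$$\Theta(\xi')\le z(t_f)+\Lambda|\xi-\xi'|.$$
If the clock reaches $Z$, the same inequality follows from (11). Taking the infimum and exchanging $\xi$ and $\xi'$ shows that $\Theta$ is $\Lambda$-Lipschitz on $B$.

*Step 4: Decrease.* Let $\xi\ne0$ and $\Theta(\xi)\ge\ell\circ\kappa^4(\omega(u))$. Then $\Theta(\xi)>\ell\circ\kappa^3(\omega(u))$. Let $y$ be a solution from $\xi$ with the constant input $u$.

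For all small $t>0$, every path ending at $\xi$ can be continued along $y$ for time $t$ with $\dot z=-1$. Hence $\Theta(y(t))\le\Theta(\xi)-t$. Since $\Theta$ is Lipschitz near $\xi$ and $y(t)=\xi+tf(\xi,u)+o(t)$, we obtain $D\Theta(\xi;f(\xi,u))\le-1$.

Finally, choose $c$ so that $\Phi(\infty)=Z$, and put $V=\Phi^{-1}\circ\Theta$ and $\alpha=\Phi^{-1}\circ\ell$. Then (11) gives (6). Since $(\Phi^{-1})'=\Psi\circ\Phi^{-1}$ and $\kappa^4=\mu^{-1}$, we get (7) for $x\ne0$. At $x=0$, the premise of (7) forces $u=0$, and the conclusion is trivial. ∎

Encoding fading memory in a decaying scalar comes from Grüne [12]. Enlarging the dynamics before constructing a Lyapunov function follows Clarke, Ledyaev and Stern [18]. The fixed-time setting requires the clock to have finite total range, which is what (1) ensures.

**Theorem 2 (Existence of FxT-ISS Lyapunov Functions).** System (3) admits a FxT-ISS Lyapunov function in the sense of Definition 2 if and only if it has a relaxed bound $(\beta,\omega)$ with $\bar\beta(t)<\infty$ for every $t>0$.

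*Proof.* Given $V$, Lemma 4 yields the relaxed bound
$$\beta(r,t)=\underline\alpha^{-1}\circ\Phi^{-1}\big((\Phi(\overline\alpha(r))-t)_+\big),\qquad\omega(u)=\underline\alpha^{-1}\circ\chi(|u|).\tag{12}$$
Since $\Phi(\infty)<\infty$, the function $\bar\beta$ is finite for $t>0$.

Conversely, choose a strictly decreasing sequence $(r_k)_{k\in\mathbb Z}$ with $r_0=1$, $r_k\to0$ and $r_{-k}\to\infty$ as $k\to\infty$, such that
$$T(r_k)\le2^{-k},\qquad r_{-k}\ge\bar\beta(2^{-k})\qquad(k\ge1).$$
Let $\mu\in\mathcal D$ be piecewise linear with $\mu(r_k)=r_{k+1}$. For $k\ge1$, both $\tau(r_k,r_{k+1})$ and $\tau(r_{-k-1},r_{-k})$ are at most $2^{-k}$. Hence $S(\beta,\mu)<\infty$. Apply Theorem 1 and bound $\omega(u)$ by a $\mathcal K_\infty$ function of $|u|$. ∎

### B. A Second-Order Illustrative Example

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, let $u\in\mathbb R$, and consider
$$\dot x=Jx-\big(|x|^{-1/2}+(x_1)_+\big)x+\frac{u\,x}{1+|x|},$$
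with value $0$ at $x=0$. In polar coordinates $(\rho,\varphi)$ we have $\dot\varphi=1$ and
$$\rho>4u^2\implies\dot\rho\le-\tfrac12\sqrt\rho-\rho^2(\cos\varphi)_+.$$
While this inequality applies, $\sqrt\rho$ decreases at rate at least $1/4$, and $1/\rho$ gains at least $2$ per revolution. The system is therefore FxT-ISS with $\omega(u)=4u^2$: use (5) with $\sigma=\mathrm{id}$ and $T(r)=\min\{4\sqrt r,2\pi+3\}$. The bound is a relaxed bound, because the system is input-affine.

However, for $u=0$, $\varphi(0)=\pi/2$ and large $\rho(0)$, we have $\sqrt{\rho(\pi)}=\sqrt{\rho(0)}-\pi/2$. Thus $\bar\beta(\pi)=\infty$ for every valid $\beta$. By Theorem 2, no FxT-ISS Lyapunov function exists, whatever the gain.

## IV. AN EXACT TRAJECTORY-BASED SMALL-GAIN THEOREM

### A. Model and Problem Statement

Fix a directed graph on $\{1,\dots,N\}$ without self-loops, and let $\mathcal I_i$ be the set of nodes with an edge into $i$. Consider networks
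$$\dot x_i=f_i(x_i,d_i),\qquad d_i=\big((x_j)_{j\in\mathcal I_i},u_i\big),\tag{13}$$
with $f_i$ continuous and $f_i(0,0)=0$.

The *data* are functions $\beta_i\in\mathcal{KL}_{\rm FxT}$ and $\gamma_{ij},\chi_i\in\mathcal K_\infty$, for $j\in\mathcal I_i$. They define the gauges
$$\omega_i(d_i)=\max\Big\{\max_{j\in\mathcal I_i}\gamma_{ij}(|x_j|),\ \chi_i(|u_i|)\Big\}.$$
Let $\mathcal N$ be the class of networks (13), of any dimensions, whose $i$-th subsystem has the bound $(\beta_i,\omega_i)$ for every $i$. Let $\mathcal N_{\rm co}\subset\mathcal N$ be the subclass in which these are relaxed bounds. We write $\theta_i$ and $\tau_i$ for the functions associated with $\beta_i$.

**Assumption 1.** Every node lies on a cycle, and $\mathcal N$ is nonempty.

For a simple cycle $C:i=i_0\to i_1\to\dots\to i_l=i$, define
$$\Gamma_{C,i}=\gamma_{i_li_{l-1}}\circ\dots\circ\gamma_{i_1i_0},\qquad\lambda_i=\max_{C\ni i}\Gamma_{C,i}.$$
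At most $N!$ simple cycles pass through a node. The *cyclic small-gain condition* requires $\lambda_i\in\mathcal D$ for all $i$.

A *Lyapunov small-gain certificate* for (13) consists of candidates $V_i$, rates $\Psi_i\in\mathcal K_\infty^{\rm FxT}$ and gains $\hat\gamma_{ij},\hat\chi_i\in\mathcal K_\infty$. The $\hat\gamma_{ij}$ must satisfy the cyclic small-gain condition, and
$$V_i(x_i)\ge\max\Big\{\max_{j\in\mathcal I_i}\hat\gamma_{ij}(V_j(x_j)),\hat\chi_i(|u_i|)\Big\}\implies DV_i(x_i;f_i(x_i,d_i))\le-\Psi_i(V_i(x_i)).$$
This is the network form of the hypothesis of [1], with general gains.

Finally, let $T^*\in[0,\infty]$ be the supremum of the settling times of all unforced solutions of all networks in $\mathcal N$.

### B. Main Result

**Theorem 3 (Exact FxT-ISS Small-Gain Criterion).** Let Assumption 1 hold, and suppose $\beta_i(r,0)>r$ for all $i$ and $r>0$. The following are equivalent:

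- **(a)** Every network in $\mathcal N$ is FxT-ISS.
- **(b)** For every $i$, $\lambda_i\in\mathcal D$ and $S(\beta_i,\lambda_i)<\infty$.
- **(c)** Every network in $\mathcal N_{\rm co}$ has a Lyapunov small-gain certificate.

Moreover, if all $\lambda_i\in\mathcal D$ and $S^*=\sum_iS(\beta_i,\lambda_i)$, then
$$\frac{S^*}{4N(N+4)\,N!}\le T^*\le(2^NN!+1)\,S^*.\tag{14}$$
The implications (b)⇒(a) and (b)⇒(c), and the upper bound in (14), do not require $\beta_i(r,0)>r$.

*Proof.* In Steps 1 and 2 we assume (b). Lemma 6 in the Appendix provides $\mu_i\in\mathcal D$ such that the enlarged gains $\mu_i^{-1}\circ\gamma_{ij}$ satisfy the cyclic small-gain condition, and $\mu_i^M\le\lambda_i$ for $M=2^NN!$.

The interior of a cell of $\lambda_i$ then contains at most $M$ points $\mu_i^k(1)$, so it meets at most $M+1$ cells of $\mu_i$. By Lemma 1,
$$S(\beta_i,\mu_i)\le(M+1)S(\beta_i,\lambda_i)<\infty.\tag{15}$$

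*Step 1: (b) implies (c).* Apply Theorem 1 to subsystem $i$ with $\mu_i$, obtaining $V_i$, $\alpha_i$ and $\Psi_i$. Since $|x_j|\le\alpha_j^{-1}(V_j(x_j))$, the required implication holds with
$$\hat\gamma_{ij}=\alpha_i\circ\mu_i^{-1}\circ\gamma_{ij}\circ\alpha_j^{-1},\qquad\hat\chi_i=\alpha_i\circ\mu_i^{-1}\circ\chi_i.$$
The cycle gains of the $\hat\gamma_{ij}$ are conjugate to those of the enlarged gains, so they belong to $\mathcal D$.

*Step 2: (b) implies (a).* Take a maximal solution of a network in $\mathcal N$, and put $r=|x(0)|$ and $\rho=\operatorname{ess\,sup}|u|<\infty$. Apply (4) and Lemma 5 to the numbers $\max_{[0,t]}|x_i|$. This gives
$$|x(t)|\le R:=\sigma(\max\{r,\rho\})$$
for some $\sigma\in\mathcal K_\infty$ that depends only on the data. In particular, the solution is complete. Define
$$m_i(t)=\sup_{t'\ge t}|x_i(t')|,\qquad y_i(t)=\max\Big\{\max_{j\in\mathcal I_i}\gamma_{ij}(m_j(t)),\chi_i(\rho)\Big\}.$$
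We estimate the measure of the set $E_i=\{t\ge0:\mu_i(m_i(t))>y_i(t)\}$.

Write $g_{i,k}=\mu_i^k(1)$. Suppose that $t\in E_i$ and $g_{i,k+1}<m_i(t)\le g_{i,k}$. Then $y_i(t)<g_{i,k+1}$, so $x_i(t+\cdot)$ is a $g_{i,k+1}$-solution. By Lemma 3, $m_i\le g_{i,k+1}$ from time $t+\tau_i(g_{i,k},g_{i,k+1})$ on. The set of such $t$ therefore has diameter at most $\tau_i(g_{i,k},g_{i,k+1})$. Consequently $\bigcup_iE_i$ has measure at most
$$L(R)=\sum_i\ \sum_{k:\,g_{i,k+1}<R}\tau_i(g_{i,k},g_{i,k+1}).$$
By (15), $L\le(M+1)S^*$ and $L(R)\to0$ as $R\to0$.

If $t>L(R)$, some $t'\le t$ lies outside all the $E_i$. At that time,
$$m_i(t')\le\max\Big\{\max_{j\in\mathcal I_i}\mu_i^{-1}\circ\gamma_{ij}(m_j(t')),\ \mu_i^{-1}\circ\chi_i(\rho)\Big\}\quad\text{for all }i.$$
Lemma 5 for the enlarged gains yields $|x(t)|\le\varrho_0(\rho)$, for a fixed $\varrho_0\in\mathcal K_\infty$. Taking $\rho=0$ proves the upper bound in (14).

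Choose a bounded, continuous, nondecreasing $T$ with $T(0)=0$ and $T(r)>L(\sigma(r))$ for $r>0$. If $r\le\rho$, then $|x(t)|\le\sigma(\rho)$ for all $t$. If $r>\rho$, then $|x(t)|\le\sigma(r)$ for all $t$, and $|x(t)|\le\varrho_0(\rho)$ for $t\ge T(r)$. By (5), the network is FxT-ISS with gain $\max\{\sigma,\varrho_0\}$.

*Step 3: (a) implies (b).* Take any network in $\mathcal N$, and let $F_j(v)=\max_{|x_j|=v}|f_j(x_j,0)|$. This function is continuous and vanishes at $0$. It is positive elsewhere, because the unforced subsystem has no nonzero equilibrium.

Along unforced solutions of subsystem $j$, the norm decreases at speed at most $F_j(|x_j|)$. It must fall from $r$ to $s$ within time $\theta_j(r,s)$. Hence
$$\int_s^r\frac{dv}{F_j(v)}\le\theta_j(r,s)\qquad(r>s>0).\tag{16}$$
We now construct networks of scalar subsystems
$$\dot x_j=-\mathrm{sgn}(x_j)\,a_j\big(|x_j|,\omega_j(d_j)\big),\qquad0\le a_j(v,y)\le2F_j(v).\tag{17}$$
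The upper bound makes $a_j$ continuous at $v=0$. Each $|x_j|$ is nonincreasing. Lemma 7 will show that these networks belong to $\mathcal N$, and Remark 1 then places them in $\mathcal N_{\rm co}$. Each construction uses one simple cycle, labelled $1\to2\to\dots\to l\to1$. Off this cycle we take $a_j=F_j$, which is admissible by (16) and Lemma 7.

*Case 1: The cyclic small-gain condition fails.* There are a cycle and numbers $p_j>0$ with $p_j=\gamma_{j,j-1}(p_{j-1})$ for $2\le j\le l$ and $p_1\le\gamma_{1l}(p_l)$. On this cycle, set
$$a_j(v,y)=2F_j(v)\min\Big\{1,\sqrt{\big(|v-p_j|+(p_j-y)_+\big)/\eta}\Big\},$$
where $\eta>0$ is small. For $y<v$, this is positive and at least $1/w(v)$, where
$$w(v)=\frac{\max\{1,\sqrt{\eta/|v-p_j|}\}}{2F_j(v)}.$$
The excess $w-1/(2F_j)$ is supported in $[p_j-\eta,p_j+\eta]$ and has integral $O(\eta)$.

If $[s,r]$ contains a point $v$ of that interval, then $\theta_j(r,s)\ge\theta_j(v,v)$. The latter is bounded away from $0$ near $p_j$, because $\beta_j(p_j,0)>p_j$ and $\theta_j$ is lower semicontinuous. For small $\eta$, (16) therefore gives $\int_s^rw\le\theta_j(r,s)$ for all $r>s>0$, and Lemma 7 applies. The point with coordinates $p_j$ on the cycle and $0$ elsewhere is a nonzero equilibrium of the unforced network.

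*Case 2: The cyclic small-gain condition holds.* Fix any node and label it $1$. Put $\lambda=\lambda_1$, $r_k=\lambda^k(1)$ and $q_k=\tau_1(r_k,r_{k+1})$. For each $k$, choose a cycle $C_k$ through node $1$ with
$$\Gamma_{C_k,1}(r_{k+N+1})=r_{k+N+2}.$$
Sort the integers by the cycle $C_k$ and by the residue of $k$ modulo $N+4$. Some class $\mathcal J$, with cycle $C$, satisfies
$$\sum_{k\in\mathcal J}q_k\ge\frac{S(\beta_1,\lambda_1)}{(N+4)\,N!}.\tag{18}$$

Along $C$, define $\pi_1=\mathrm{id}$, and for $2\le j\le l$ define $\pi_j=\gamma_{j,j-1}\circ\pi_{j-1}$ and $\zeta_j=\pi_j\circ\lambda\circ\pi_j^{-1}\in\mathcal D$. For these $j$ and $v>0$, set
$$a_j(v,y)=F_j(v)\min\Big\{1,\frac{(\zeta_j^{-1}(v)-y)_+}{\zeta_j^{-1}(v)-v}\Big\}.$$
This equals $F_j(v)$ for $y\le v$, so Lemma 7 applies. It vanishes for $v\le\zeta_j(y)$.

For node $1$, Lemma 8 provides continuous functions $w_k\ge0$, vanishing outside $(r_{k+2},r_{k-1})$, such that $\int w_k\ge q_k/2$ and $\int_s^rw_k\le\theta_1(r,s)$ for all $r>s>0$. Let $e_k:\mathbb R_{\ge0}\to[0,1]$ be continuous, equal to $0$ on $[0,r_{k+N+3}]$ and to $1$ on $[r_{k+N+2},\infty)$. For $v>0$, set
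$$a_1(v,y)=2\Big(\frac1{F_1(v)}+\sum_{k\in\mathcal J}e_k(y)w_k(v)\Big)^{-1}.$$
The sum is locally finite in $v$.

If $y\le s<v$, the $k$-th term can be nonzero only when $s\in(r_{k+N+3},r_{k-1})$. These intervals are disjoint for $k\in\mathcal J$, so each $s$ involves at most one term. Lemma 7 therefore applies with $w=(1/F_1+w_k)/2$, or with $w=1/(2F_1)$ if no term is involved. Thus the network belongs to $\mathcal N$.

Under a constant input bound, node $1$ is slowed on at most one band of levels above that bound. We show that in closed loop it is slowed on every band it crosses. Take an unforced solution with $x_j(0)=\pi_j\circ\lambda^{j-1}(r)$ on the cycle, where $r>0$. We claim that
$$x_j(t)\ge\pi_j\circ\lambda^{j-1}(x_1(t))\qquad(t\ge0,\ 1\le j\le l).\tag{19}$$
This is trivial for $j=1$. If it holds for $j-1$, then $\zeta_j(\omega_j(d_j))$ is at least the right side of (19). So $x_j$ is stationary whenever it lies below that right side. The right side is nonincreasing and equals $x_j$ at time $0$, which proves the claim.

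For $k\in\mathcal J$ and $x_1\ge r_{k+2}$, (19) gives
$$\omega_1(d_1)\ge\Gamma_{C,1}\circ\lambda^{l-1}(x_1)\ge\Gamma_{C,1}(r_{k+N+1})=r_{k+N+2}.$$
Hence $e_k=1$ while $x_1$ crosses $(r_{k+2},r_{k-1})$, and the crossing takes time at least $\frac12\int w_k\ge q_k/4$. These bands are disjoint. The settling time is thus at least
$$\frac14\sum_{k\in\mathcal J,\ r_{k-1}\le r}q_k.$$
Let $r\to\infty$ and use (18). Choosing node $1$ to have the largest series proves the lower bound in (14).

If (b) fails, Case 1 or Case 2 therefore produces a network in $\mathcal N_{\rm co}$ whose unforced solutions are bounded but have no common settling time. So (a) fails.

*Step 4: (c) implies (b).* By Step 3, it suffices to show that a certificate gives a common settling time for all bounded unforced solutions. For such a solution, now put
$$m_i(t)=\sup_{t'\ge t}V_i(x_i(t')),\qquad y_i(t)=\max_{j\in\mathcal I_i}\hat\gamma_{ij}(m_j(t)).$$
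For $t,t'\ge0$, Lemma 4 gives
$$\Phi_i(m_i(t+t'))\le\max\{\Phi_i(m_i(t))-t',\ \Phi_i(y_i(t))\}.$$
The nonincreasing function $\Phi_i\circ m_i$ thus has derivative at most $-1$ almost everywhere on $\{m_i>y_i\}$. That set has measure at most $\Phi_i(\infty)$. At any time outside all $N$ such sets, Lemma 5 with $b=0$ forces $m_i=0$ for every $i$. Hence $x(t)=0$ for $t>\sum_i\Phi_i(\infty)$. ∎

**Remark 3.** Accumulating times along iterates of the loop gain is the natural trajectory argument and, as we recall it, underlies [13]. What Theorem 3 adds is a summand that makes the condition exact, its separation into one test per node, and the equivalence with (c). □

**Remark 4.** Suppose some $\beta_i$ has the form (5), so that it records only an overshoot and a settling time. Then $\tau_i(r,s)\ge T(1)$ whenever $r\ge1$ and $s<r$, and $S(\beta_i,\lambda)=\infty$ for every $\lambda\in\mathcal D$. Under the hypotheses of Theorem 3, no loop gain, however small, then guarantees FxT-ISS. □

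### C. An Example with Arbitrarily Small Loop Gain

Let $H(v)=\sqrt v+v^2$ and consider
$$\dot x_i=-x_i\ln\Big(e+\frac1{|x_i|}\Big)-\mathrm{sgn}(x_i)\,H\big((|x_i|-|x_{3-i}|)_+\big),\qquad i=1,2,\tag{20}$$
where the right side is $0$ at $x_i=0$.

Fix $\varepsilon\in(0,1)$, let $|x_i(0)|=r$, and suppose $|x_{3-i}|\le\rho$. While $|x_i|\ge2\rho$, it decreases at speed at least $H(|x_i|/2)$. At all times it decays exponentially with rate at least $\ln(e+1/r)$. Thus $|x_i(t)|\le\varepsilon\rho$ for $t\ge T(r)$, where
$$T(r)=\int_0^r\frac{dv}{H(v/2)}+\frac{\ln(2/\varepsilon)}{\ln(e+1/r)}.$$
This function is bounded, continuous and increasing, and it tends to $0$ with $r$. By (5), each subsystem is FxT-ISS with linear gain $\varepsilon$, for every $\varepsilon>0$.

Yet (20) has the solutions $x_1=x_2=\xi>0$ with $\dot\xi=-\xi\ln(e+1/\xi)$. These never reach the origin, because $\int_0^1d\xi/(\xi\ln(e+1/\xi))=\infty$.

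## V. FIXED-TIME FEEDBACK OPTIMIZATION AND GRADIENT PLAY WITHOUT A PLANT LYAPUNOV FUNCTION

We take the two schemes of [1] with time-invariant costs. The plant $\dot x=f(x,u)$, $u\in\mathbb R^{n_u}$, is continuous and has an $L_h$-Lipschitz steady-state map $h$, so that $f(h(u),u)=0$.

The measured gradient or pseudogradient $\mathcal G(x,u)$ is continuous and $K$-Lipschitz in $x$. It satisfies $\mathcal G(h(u),u)=\nabla P(u)$, where $P$ is $\mathcal C^1$ and $m_P$-strongly convex, with minimizer $u^*$.

Let $\mathcal F(v)=v|v|^{-\xi_1}+v|v|^{-\xi_2}$, with $\xi_1\in(0,1)$, $\xi_2<0$ and $\mathcal F(0)=0$. The centralized and decoupled controllers are
$$\text{(i)}\quad\dot u=-\mathcal F(\mathcal G(x,u)),\qquad\qquad\text{(ii)}\quad\dot u_i=-\mathcal F(\mathcal G_i(x,u)),\quad1\le i\le n_u.$$
Put $\tilde x=x-h(u^*)$ and $\tilde u=u-u^*$. In [1], $|\tilde x|^2$ must be a Lyapunov function for the plant, which excludes any overshoot of $|\tilde x|$ when $u=u^*$. By Lemma 4, that hypothesis implies the following one, which allows overshoot.

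**Assumption 2.** The $\tilde x$-subsystem has a bound $(\beta,\gamma|\tilde u|)$, where $\gamma>0$ and $\beta$ satisfies (2).

**Corollary 1.** In this setting, let Assumption 2 hold. The point $(h(u^*),u^*)$ is FxTS under (i) if $m_P>K(L_h+\gamma)$, and under (ii) if $m_P>\sqrt{n_u}\,K(L_h+\gamma)$.

*Proof.* The controller estimate follows [1]. Choose $\gamma'>\gamma$ so that $a=K(L_h+\gamma')/m_P$ is less than $1$ in case (i) and less than $n_u^{-1/2}$ in case (ii). Put $W=P(u)-P(u^*)$, $g=\nabla P(u)$ and $e=\mathcal G(x,u)-g$.

Strong convexity gives $|g|^2\ge2m_PW\ge m_P^2|\tilde u|^2$. If $W\ge\frac{m_P}{2}(|\tilde x|/\gamma')^2$, then
$$|e|\le K(|\tilde x|+L_h|\tilde u|)\le a|g|.$$
In case (i), this gives $g^\top(g+e)\ge(1-a)|g|^2$ and $(1-a)|g|\le|g+e|\le2|g|$.

In case (ii) we use [1, Lemma 12]. It states that for $\xi<1$ and $0<a<n_u^{-1/2}$ there is $c>0$ such that $|e|\le a|g|$ implies
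$$\sum_ig_i(g_i+e_i)|g_i+e_i|^{-\xi}\ge c|g|^{2-\xi},$$
where terms with $g_i+e_i=0$ count as $0$.

In both cases, $\dot W\le-c'(W^{1-\xi_1/2}+W^{1-\xi_2/2})$ for some $c'>0$. Apply (12) with $\underline\alpha(r)=m_Pr^2/2$ and with $\overline\alpha(r)=O(r)$ near $0$. The controller then has a bound with linear gain $1/\gamma'$, with $T$ Hölder at $0$ and $\bar\beta(t)$ bounded by a constant times a power of $1/t$.

Both subsystems thus satisfy (2), and the loop gain is $\gamma/\gamma'<1$. Lemma 2 and the implication (b)⇒(a) of Theorem 3 complete the proof. ∎

## VI. CONCLUSION

FxT-ISS alone guarantees neither a Lyapunov function nor fixed-time stability of small-gain interconnections. For convexified dynamics, the first property requires exactly a transient bound that is uniform in the initial state at every positive time. For the network classes of Theorem 3, the second requires exactly that the passage times be summable along the iterates of each loop gain. Whenever the estimates guarantee FxT-ISS for such a class, Lyapunov certificates exist for all its members with relaxed bounds. The optimal dependence of (14) on $N$, and a characterization of the systems whose Lyapunov functions can be chosen Lipschitz at the origin, are not addressed here.

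## VII. APPENDIX

**Lemma 5.** Under the cyclic small-gain condition, there is $\psi\in\mathcal K_\infty$ with the following property. If $b,m_1,\dots,m_N\ge0$ and $m_i\le\max\{b,\max_{j\in\mathcal I_i}\gamma_{ij}(m_j)\}$ for all $i$, then $m_i\le\psi(b)$ for all $i$.

*Proof.* The argument is standard. Start at any node. While the current node $i$ has $m_i>b$, move to some $j\in\mathcal I_i$ with $m_i\le\gamma_{ij}(m_j)$. A first repeated node $j$ would satisfy $0<m_j\le\lambda_j(m_j)$, which is impossible. The walk thus ends at a node with value at most $b$. Let $\psi$ be the maximum of the identity and the gains of all simple paths. ∎

**Lemma 6.** Suppose every node lies on a cycle and all $\lambda_i\in\mathcal D$. There are $\mu_i\in\mathcal D$ such that the gains $\mu_i^{-1}\circ\gamma_{ij}$ satisfy the cyclic small-gain condition and $\mu_i^M\le\lambda_i$, where $M=2^NN!$.

*Proof.* We modify the gains entering nodes $1,\dots,N$ in turn. Let $\Gamma^{(k)}_{C,i}$ denote the cycle gains after $k$ modifications. Assuming that all $\Gamma^{(k-1)}_{C,i}$ lie in $\mathcal D$, put
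$$\nu_k=\max_{C\ni k}\Gamma^{(k-1)}_{C,k}\in\mathcal D,\qquad\mu_k=\nu_k^{1/2}.$$
We claim that, for every cycle $C$ and every $i\in C$,
$$\big(\Gamma^{(k)}_{C,i}\big)^2\le\Gamma^{(k-1)}_{C,i}.\tag{21}$$
This is clear if $C$ avoids $k$. Otherwise write $\Gamma^{(k-1)}_{C,i}=A\circ B$, where $B$ is the gain from $i$ up to and including the edge entering $k$. Then $\Gamma^{(k)}_{C,i}=A\circ\mu_k^{-1}\circ B$ and $B\circ A=\Gamma^{(k-1)}_{C,k}\le\mu_k^2$. Hence
$$\big(\Gamma^{(k)}_{C,i}\big)^2=A\circ\mu_k^{-1}\circ(B\circ A)\circ\mu_k^{-1}\circ B\le A\circ B,$$
which proves (21). A $\mathcal K_\infty$ function whose second iterate lies in $\mathcal D$ lies in $\mathcal D$ itself, so the induction continues.

Fix $s>0$. The value $\mu_k^M(s)=\nu_k^{M/2}(s)$ results from applying $2^{N-1}N!$ maps of the form $\Gamma^{(k-1)}_{C,k}$. Some cycle $C$ occurs at least $2^{N-1}$ times. Replacing the remaining factors by the identity can only increase the value. By (21),
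$$\mu_k^M(s)\le\big(\Gamma^{(k-1)}_{C,k}\big)^{2^{N-1}}(s)\le\Gamma_{C,k}(s)\le\lambda_k(s).\qquad∎$$

**Lemma 7.** Let $a:\mathbb R^2_{\ge0}\to\mathbb R_{\ge0}$ be continuous with $a(0,\cdot)=0$. Suppose that for each $s>0$ there is a Borel function $w:(s,\infty)\to(0,\infty]$ such that:

- $\int_s^rw\le\theta(r,s)$ for all $r>s$;
- $a(v,y)>0$ and $a(v,y)\ge1/w(v)$ whenever $y\le s<v$.

Then the scalar system $\dot x=-\mathrm{sgn}(x)\,a(|x|,\omega(u))$ has the bound $(\beta,\omega)$.

*Proof.* The function $v=|x|$ is absolutely continuous and nonincreasing. Suppose an $s_0$-solution with $v(0)=r$ violates (4) at time $t$. Choose $s$ with $\max\{\beta(r,t),s_0\}<s<v(t)$. Then $t\ge\theta(r,s)$, and $w(v)|\dot v|\ge1$ almost everywhere on $[0,t]$. A change of variables gives
$$t\le\int_{v(t)}^rw<\int_s^rw\le\theta(r,s),$$
a contradiction. ∎

**Lemma 8.** Let $\beta\in\mathcal{KL}_{\rm FxT}$ satisfy $\beta(r,0)>r$ for $r>0$, and let $0<b'<b<a<a'$. There is a continuous $w\ge0$, vanishing outside $(b',a')$, such that $\int w\ge\tau(a,b)/2$ and $\int_s^rw\le\theta(r,s)$ for all $r>s>0$.

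*Proof.* By compactness, there are $c>0$ and $0<\eta_0<\min\{b-b',a'-a\}$ such that $\beta(v-\eta_0,c)>v+\eta_0$ on $[b,a]$. For $0<\eta\le\eta_0$ and $b\le s<r\le a$, assign to the link $(r,s)$ the reduced cost $\theta(r-\eta,s+\eta)$. This cost is at least $c$.

For $v\in[b,a)$, let $\phi_\eta(v)$ be the infimum of the reduced costs of chains from $a$ to $v$. Put $\phi_\eta(a)=0$, and extend $\phi_\eta$ to $\mathbb R$ by its endpoint values. Clipping chains shows that $\phi_\eta$ is nonincreasing. Moreover,
$$\phi_\eta(s-\eta)-\phi_\eta(r+\eta)\le\theta(r,s)\qquad(r>s>0).\tag{22}$$
To see this, clip $r+\eta$ and $s-\eta$ to $[b,a]$. If the results coincide, the left side is $0$. Otherwise they form a link of reduced cost at most $\theta(r,s)$, which can be appended to any chain ending at its upper point.

Next, $\liminf_{\eta\to0}\phi_\eta(b)\ge\tau(a,b)$. Indeed, choose chains from $a$ to $b$ with reduced cost at most $\phi_\eta(b)+\eta\le\theta(a,b)+\eta_0$. Each link costs at least $c$, so the number of links is bounded. Along a subsequence realizing the lower limit, this number is constant and the nodes converge. Lower semicontinuity of $\theta$ gives the inequality, after degenerate links are discarded.

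Fix $\eta$ with $\phi_\eta(b)\ge\tau(a,b)/2$. Let $\phi$ be the convolution of $\phi_\eta$ with a smooth probability density supported in $[-\eta,\eta]$, and put $w=-\phi'$. Then $w\ge0$ is supported in $[b-\eta,a+\eta]$, and $\int w=\phi_\eta(b)$. Finally, (22) gives
$$\int_s^rw=\phi(s)-\phi(r)\le\phi_\eta(s-\eta)-\phi_\eta(r+\eta)\le\theta(r,s).\qquad∎$$
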